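# Approximate joint diagonalization by unitary transformations: worst-case rates of Jacobi-type algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slow Jacobi-type algorithms can be for the joint diagonalization of arbitrarily many complex matrices of size at most $n$ and total norm at most one. For the gradient-based algorithm Jacobi-G with its largest admissible threshold, the worst-case number of rotations needed to reach gradient norm $\varepsilon$ is $\min\{\varepsilon^{-2},2^{\Theta(n^2)}\varepsilon^{-1}\}$, up to factors polynomial in $n$. The lower bound holds for every order of rotations. We also prove that the worst Łojasiewicz exponent of the cost function is $2^{-\Theta(n^2)}$, and that Jacobi-G can converge at exactly the corresponding sublinear rate from an open set of starting points. Our examples of size $n$ consist of $n^2$ Hermitian matrices.

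## 1. Introduction

Given $A^{(1)},\dots,A^{(L)}\in\mathbb C^{n\times n}$, approximate joint diagonalization asks for a maximizer of

$$f(U)=\sum_{\ell=1}^L\big\|\operatorname{diag}\{U^{\mathsf H}A^{(\ell)}U\}\big\|^2\tag{1.1}$$

over the unitary group $\mathscr U_n$. The standard method, due to Cardoso and Souloumiac [2], repeatedly maximizes $f$ over rotations of two columns of $U$. For a single Hermitian matrix, the classical Jacobi algorithm reduces the off-diagonal norm by a factor $\varepsilon$ in $O(n^2\log(1/\varepsilon))$ rotations [7]. The guarantees for several matrices are much weaker.

A gradient-based choice of the columns, called Jacobi-G, was introduced in [10] and analyzed on the orthogonal group in [15]. Usevich, Li and Comon [17] extended it to $\mathscr U_n$. Following [1], they showed that $O(\varepsilon^{-2})$ rotations give a gradient of norm at most $\varepsilon$. Under a regularity condition they also proved convergence of the iterates, at a rate governed by an unspecified Łojasiewicz exponent. Later work has extended the convergence theory to nonsmooth costs [14]. We know of no published result on whether the two rates in [17] are sharp for (1.1).

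General results do not settle this. The $\varepsilon^{-2}$ lower bounds for smooth functions [3, 4] do not use polynomials of bounded degree, and for a fixed semialgebraic function the gradient method needs only $o(\varepsilon^{-1})$ steps when its trajectories are bounded [12]. Slow quartics are known in Euclidean space, such as Nesterov's Chebyshev–Rosenbrock function [11] and the chains of squares that give large Łojasiewicz exponents [13]. But (1.1) applies one and the same quartic to every column of a unitary matrix, so it is unclear whether such examples can occur in it.

Our contributions are as follows: (i) we realize a class of quartic polynomials in $\Theta(n^2)$ variables exactly inside (1.1), in such a way that Jacobi rotations take only short steps; (ii) we find the worst-case number of rotations of Jacobi-G jointly in $n$ and $\varepsilon$, up to polynomial factors in $n$ and the constant in an exponent; (iii) we find the worst Łojasiewicz exponent, again up to the constant in an exponent, and show that the resulting rate is attained. The two polynomials that we realize are modelled on those in [11, 13]. The upper bounds follow from known results of real algebraic geometry [5, 6, 16, 18].

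The paper is organized as follows. Section 2 recalls the algorithms and summarizes the results. Section 3 collects facts on elementary rotations, and Section 4 contains the realization theorem. Global rates are treated in Section 5, and the Łojasiewicz exponent in Section 6.

## 2. Background, problem statement, and summary of results

### 2.1. Main notation

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $z^*$ for the complex conjugate, $u_p$ for the columns of $U$, and $\mathscr O_m$ for the real orthogonal group. Writing each matrix in (1.1) as $A'+\mathrm iA''$ with $A',A''$ Hermitian changes neither $f$ nor $\sum_\ell\|A^{(\ell)}\|^2$. We therefore assume that the matrices are Hermitian. The cost is called *normalized* if $\sum_\ell\|A^{(\ell)}\|^2\le1$, in which case $0\le f\le1$.

The Riemannian gradient is $\operatorname{grad}f(U)=U\Lambda(U)$, where $\Lambda(U)$ is skew-Hermitian with zero diagonal. Since $f(US)=f(U)$ for diagonal unitary $S$, the cost is defined on the quotient manifold $\widetilde{\mathscr U}_n$, on which we use the distance $\min_S\|U-U'S\|$.

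Outside Section 6, the constants $c,C>0$ and those in $O(\cdot)$ are absolute and may change from line to line. Our examples depend on an integer $k\ge2$. We write $a\lesssim b$ if $a\le k^Cb$, and call $a$ *polynomially bounded* if $|a|\lesssim1$.

### 2.2. Jacobi-type methods

For $i<j$, let $G^{(i,j,\Psi)}$ be the identity matrix with its $(i,j)$ principal submatrix replaced by

$$\Psi=\begin{bmatrix}\cos\theta&-e^{\mathrm i\phi}\sin\theta\\ e^{-\mathrm i\phi}\sin\theta&\cos\theta\end{bmatrix}.$$

By [17, Section 4],

$$f(UG^{(i,j,\Psi)})=\mathbf r^{\mathsf T}\Gamma\mathbf r+\text{const},\qquad \Gamma=\begin{bmatrix}\Gamma_{11}&g^{\mathsf T}\\ g&\Gamma'\end{bmatrix}\in\mathbb R^{3\times3},\qquad |\Lambda_{ij}(U)|=2\|g\|,\tag{2.1}$$

where $\Gamma$ is symmetric and $\mathbf r=(\cos2\theta,\,-\sin2\theta\cos\phi,\,-\sin2\theta\sin\phi)$. As in [17], a *Jacobi rotation* is one for which $\mathbf r$ is a leading eigenvector of $\Gamma$ and $\theta\in[0,\pi/4]$.

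A *Jacobi sequence* is a sequence $U_0,U_1,\dots$ in which each term comes from the previous one by a Jacobi rotation. The pairs $(i,j)$ may be chosen in any way. *Jacobi-G* with threshold $0<\delta\le\sqrt2/n$ is the special case in which the pair used at $U_t$ satisfies

$$\sqrt2\,|\Lambda_{ij}(U_t)|\ge\delta\,\|\operatorname{grad}f(U_t)\|.\tag{2.2}$$

We denote by $T_\varepsilon$ the first $t$ with $\|\operatorname{grad}f(U_t)\|\le\varepsilon$.

Set $\mu_{ij}(U)=\Gamma_{11}-\lambda_{\max}(\Gamma')$. Differentiating (2.1) twice gives

$$8\mu_{ij}(U)=\min_\phi\Big(-\frac{\partial^2}{\partial\theta^2}f(UG^{(i,j,\Psi)})\Big|_{\theta=0}\Big).\tag{2.3}$$

Thus $\mu_{ij}>0$ means that the $2\times2$ Hessian $\mathfrak D^{(i,j)}$ of [17] is negative definite.

The *Łojasiewicz inequality* holds at $\overline U$ with exponent $\zeta\in(0,\frac12]$ if $|f(U)-f(\overline U)|^{1-\zeta}/\|\operatorname{grad}f(U)\|$ is bounded near $\overline U$ (with $0/0=0$).

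### 2.3. Known rates and an overview of results

Two rates for Jacobi-G are proved in [17]. The first is $T_\varepsilon=O(\delta^{-2}\varepsilon^{-2})$ for normalized costs [17, Proposition 5.5].

The second [17, Theorem 7.4] concerns an accumulation point $\overline U$ at which all $\mu_{ij}$ are positive. Then $U_t\to\overline U$, and $\|U_t-\overline U\|$ is at most a constant times $t^{-\zeta/(1-2\zeta)}$ when $\zeta<\frac12$. The convergence is linear if the Hessian of $f$ at $\overline U$ has the largest possible rank, $n(n-1)$.

We prove the following. The examples have $n=82k+10$ and $L=n^2$.

- **Theorem 5.2.** For every normalized cost, Jacobi-G satisfies $T_\varepsilon\le\delta^{-2}\min\{16\varepsilon^{-2},2^{Cn^2}\varepsilon^{-1}\}$.
- **Theorem 5.4.** For all $k\ge2$ and $\varepsilon>0$, there are a normalized cost and a starting point such that every Jacobi sequence has $T_\varepsilon\ge\lfloor k^{-C}\min\{\varepsilon^{-2},2^{k^2}\varepsilon^{-1}\}\rfloor$.
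- **Proposition 6.1 and Theorem 6.3.** One can always take $\zeta\ge2^{-Cn^2}$. On the other hand, there is a local maximizer with all $\mu_{ij}>0$ and Hessian rank $n(n-1)-1$ at which the best exponent is $\zeta=2^{-k^2-1}$. From an open set of starting points, Jacobi-G converges to it, up to column phases, at exactly the rate $t^{-\zeta/(1-2\zeta)}$.

## 3. Elementary rotations and the class of cost functions

**Lemma 3.1.** *If $f$ is normalized, then $\|\operatorname{grad}f\|\le4$, and Jacobi-G satisfies*

$$f(U_{t+1})-f(U_t)\ge\frac{\delta^2}{16}\|\operatorname{grad}f(U_t)\|^2.$$

*Proof.* Let $\Omega$ be skew-Hermitian and $\psi(s)=f(Ue^{s\Omega})$. The first two derivatives of $e^{-s\Omega}U^{\mathsf H}A^{(\ell)}Ue^{s\Omega}$ have norms at most $2\|\Omega\|\|A^{(\ell)}\|$ and $4\|\Omega\|^2\|A^{(\ell)}\|$. Hence $|\psi'|\le4\|\Omega\|$ and $\psi''\ge-8\|\Omega\|^2$.

Now let $U=U_t$, and let $\Omega$ consist of the entries $(i,j)$ and $(j,i)$ of $\Lambda(U)$. Then $\psi'(0)=\|\Omega\|^2$, so the Jacobi rotation gains at least $\psi(1/8)-\psi(0)\ge\|\Omega\|^2/16$. It remains to use (2.2). ∎

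The next lemma is a variant of the estimates in [17, Section 7.1].

**Lemma 3.2.** *Let $U_+$ be obtained from $U$ by a Jacobi rotation in a pair with $\mu=\mu_{ij}(U)>0$. Then this rotation is unique, and*

$$\|U_+-U\|\le\frac1\mu\|\operatorname{grad}f(U)\|,\qquad \|U_+-U\|^2\le\frac4\mu\big(f(U_+)-f(U)\big).$$

*Proof.* Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $\Gamma$, and write $\mathbf r=(r_1,\mathbf r')$. Since $\lambda_1\ge\Gamma_{11}$, interlacing gives $\lambda_1-\lambda_2\ge\mu$.

The equation $(\lambda_1I-\Gamma')\mathbf r'=r_1g$ gives $r_1\ne0$ and $\|\mathbf r'\|\le\|g\|/\mu$. In particular, the rotation is unique. The gain is $\lambda_1-\Gamma_{11}\ge(\lambda_1-\lambda_2)\|\mathbf r'\|^2$. Finally,

$$\|U_+-U\|=2\sqrt{1-\cos\theta}\le2\sin2\theta=2\|\mathbf r'\|,\qquad 2\|g\|\le\|\operatorname{grad}f(U)\|.\qquad∎$$

The following lemma is a form of the equivalence of cost functions in [17, Section 4.4].

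**Lemma 3.3.** *Let $\mathcal Q$ be a real quadratic form on Hermitian $n\times n$ matrices with $|\mathcal Q(P)|\le\beta\|P\|^2$, where $\beta\geq 1$. Put $E(U)=\sum_p\mathcal Q(u_pu_p^{\mathsf H})$. Then $f=(\beta n-E)/(2\beta n^2)$ is a normalized cost with $L=n^2$.*

*Proof.* The form $(\beta\|P\|^2-\mathcal Q(P))/(2\beta n^2)$ is positive semidefinite on a space of dimension $n^2$, and its trace is at most $1$. It therefore equals $\sum_{\ell=1}^{n^2}\operatorname{tr}(A^{(\ell)}P)^2$ with Hermitian $A^{(\ell)}$ and $\sum_\ell\|A^{(\ell)}\|^2\le1$. Put $P=u_pu_p^{\mathsf H}$ and sum over $p$. ∎

## 4. Realization of quartic polynomials

Our examples have exponentially small slopes, so an approximate realization would not be enough. We proceed in two exact steps, from a Euclidean space to $\mathscr O_m$ and from $\mathscr O_m$ to $\mathscr U_n$. Throughout,

$$M=40k+5,\qquad m=k+M,\qquad n=2m=82k+10.$$

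We call a chart centered at a point *tame* if it meets two conditions:

- its domain and its image contain balls of radius $k^{-C}$ about the centers;
- the chart and its inverse, written in exponential coordinates, have polynomially bounded derivatives of orders one to three.

By the inverse function theorem with explicit bounds, a map restricts to a tame chart if it has such derivative bounds on a ball of radius $k^{-C}$ and its differential at the center has a polynomially bounded inverse.

### 4.1. Admissible polynomials

**Definition 4.1.** A polynomial in $X=[x_1\ \cdots\ x_k]\in\mathbb R^{5k\times k}$ is *admissible* if the following two conditions hold.

(a) It has the form

$$\Phi(X)=c_0+\sum_{p=1}^k\big(b_p(x_p)+\|q(x_p)\|^2\big)+\frac1M\Big\|\sum_{p=1}^kq(x_p)\Big\|^2,\tag{4.1}$$

where $c_0\in\mathbb R$, and the $b_p$ and the components of $q=(q_1,\dots,q_{5k})$ are real quadratic forms with coefficients in $[-10,10]$.

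(b) We have $\Phi\ge-1$, and all entries of $X$ lie in $[-10,10]$ whenever $\Phi(X)\le\frac14$.

We will assemble such polynomials from quadratic forms in single columns and from two kinds of blocks.

First, for a quadratic form $g$ and $\kappa\in\{0,1\}$, put

$$[\![g-\kappa]\!]=\sum_p|g(x_p)-\kappa|^2+\frac1M\Big|\sum_p\big(g(x_p)-\kappa\big)\Big|^2.$$

This has the form (4.1). It uses one component of $q$ if $g$ is real and two if $g$ is complex.

Second, regard two rows of $X$ as a complex row $a_s=(a_s(1),\dots,a_s(k))$, where $1\le s<k$, and define the *link*

$$\mathcal L_s=\sum_{p\in\{s,s+1\}}\big(|a_s(p)|^2-1\big)^2+\sum_{p\notin\{s,s+1\}}\big(|a_s(p)|^2+|a_s(p)|^4\big)+\frac1M\Big|\sum_pa_s(p)^2\Big|^2.$$

Since $|a|^4=|a^2|^2$, this also has the form (4.1), with the two components $\Re a_s^2$ and $\Im a_s^2$. It vanishes exactly when $|a_s(s)|=1$, $a_s(s+1)=\pm\mathrm i\,a_s(s)$, and the other entries are zero. A link thus passes information from column $s$ to column $s+1$.

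### 4.2. Realization on the orthogonal group

For $0<\rho\le1$, let $\Phi_\rho(X)=\rho^4\Phi(X/\rho)$. It has the form (4.1) with the same $q$ and with $\rho^2b_p$ in place of $b_p$.

**Lemma 4.2.** *Let $\Phi$ be admissible. There are $Y_0\in\mathscr O_m$ and a tame chart $(X,\Sigma,W)$ centered at $Y_0$ with the following property. For every $0<\rho\le1$, there are a constant $c_1$ and real quadratic forms $B_1,\dots,B_m,Q_1,\dots,Q_{5k}$ on $\mathbb R^m$ such that*

$$F(Y):=c_1+\sum_{i=1}^m\Big(B_i(y_i)+\sum_jQ_j(y_i)^2\Big)=\Phi_\rho(X)+\|\Sigma\|^2+\|W\|^2+R(X,\Sigma).\tag{4.2}$$

*Here $R$ is a quartic form whose monomials have degree at least two in $\Sigma$. The coefficients of $B_i$, $Q_j$ and $R$ are polynomially bounded, uniformly in $\rho$.*

*Proof.* **The base point.** Write $y\in\mathbb R^m$ as $(x,\sigma,y')$, with $x\in\mathbb R^{5k}$ and $\sigma=(\sigma_0,\dots,\sigma_{5k})\in\mathbb C^{5k+1}$. Put

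$$Q_j(y)=q_j(x)+\Re(\sigma_0^*\sigma_j),\qquad 1\le j\le5k.$$

Call the first $k$ columns of $Y$ *active*, and index the other columns by $\nu\in\mathbb Z/M\mathbb Z$. Let $X$ and $\Sigma$ be the $x$- and $\sigma$-parts of the active columns.

Set $J=10k+1$, so that $M=4J+1$. Let $\omega_s(\nu)=e^{2\pi\mathrm is\nu/M}$ and $\kappa=\sqrt{2/M}$. The first $15k+2$ rows of $Y_0$ are defined to vanish in the active columns and to be given in the other columns by

$$(x)_j=\kappa\,\Re\omega_j,\qquad \sigma_j=\kappa\,\omega_{5k+j}\quad(1\le j\le5k),\qquad \sigma_0=\kappa\,\omega_J.$$

These real rows are orthonormal. Denote the matrix they form by $R_0$, and complete it to an orthogonal matrix $Y_0$ with columns $y_i^0$.

Let $Z_{j\nu}=Q_j(y_\nu)-Q_j(y_\nu^0)$, and let $Z^\circ$ be obtained from $Z$ by subtracting the mean of each row. The sum of $Q_j$ over an orthonormal basis does not depend on the basis. Hence $\sum_\nu Z_{j\nu}=-\sum_{p\le k}Q_j(y_p)$, and with $Q=(Q_j)$ we get

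$$\|Z\|^2=\|Z^\circ\|^2+\frac1M\Big\|\sum_{p\le k}Q(y_p)\Big\|^2.\tag{4.3}$$

**Surjectivity.** We regard $Z^\circ$ as an element of the space of matrices with zero row sums. We claim that the differential of $(X,\Sigma,Z^\circ)$ at $Y_0$ has a polynomially bounded right inverse.

Any $\dot R$ with $\dot RR_0^{\mathsf T}=0$ is the upper part of the tangent vector $Y_0(R_0^{\mathsf T}\dot R-\dot R^{\mathsf T}R_0)$, whose norm is at most $2\|\dot R\|$. Taking $\dot R$ supported in the active columns, we can vary $(X,\Sigma)$ freely while $\dot Z=0$.

Next, let $g=2\Re\sum_{s=1}^{2J}\hat g_s\omega_s$ be any real function on $\mathbb Z/M\mathbb Z$ with zero mean. Vary only the complex row $\sigma_j$, $j\geq 1$, outside the active columns, by

$$\dot\sigma_j=\frac2\kappa\sum_{s=1}^{2J}\hat g_s\,\omega_{J+s}.$$

Its frequencies lie in $[J+1,3J]$, while those of the rows of $R_0$ lie in $[-J,J]$. Since $M=4J+1$, it follows that $\dot RR_0^{\mathsf T}=0$. The $j$th row of $\dot Z$ is $\Re(\sigma_0^*\dot\sigma_j)=g$, the other rows are zero, and $\|\dot\sigma_j\|=\sqrt M\|g\|$. This proves the claim.

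**The chart.** Let $\mathcal K$ be the kernel of this differential. The functions $\langle y_i^0,y_j\rangle$, $i<j$, are local coordinates at $Y_0$. Write a basis of $\mathcal K$ in these coordinates, choose a maximal minor of largest modulus, and let $Z'$ be the vector of the corresponding coordinates.

By Cramer's rule, each of the remaining coordinates is, on $\mathcal K$, a linear combination of the chosen ones with coefficients in $[-1,1]$. Together with the claim, this shows that the differential of $(X,\Sigma,Z^\circ,Z')$ has a polynomially bounded inverse. We obtain a tame chart with $W=(Z^\circ,Z')$.

**The function.** Define

$$F(Y)=\rho^4c_0+\sum_{p\le k}\big(\rho^2b_p(x_p)+\|Q(y_p)\|^2\big)+\|\Sigma\|^2+\|Z\|^2+\|Z'\|^2.$$

Each entry of $\Sigma$ and $Z'$ is a linear form in a single column, and $Z_{j\nu}^2$ equals $Q_j(y_\nu)^2$ plus a quadratic form in $y_\nu$ plus a constant. So $F$ has the form on the left of (4.2). Substituting (4.3) gives the right-hand side. ∎

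### 4.3. Realization on the unitary group

We now double the size, so that each column of $Y$ carries a label indicating which form $B_i$ applies to it. For $Y\in\mathscr O_m$, put

$$H=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix},\qquad V(Y)=\begin{bmatrix}I&0\\0&Y\end{bmatrix}H=\frac1{\sqrt2}\begin{bmatrix}I&I\\Y&-Y\end{bmatrix}.$$

Write $u=(u',u'')\in\mathbb C^m\times\mathbb C^m$, and identify $B_i,Q_j$ with real symmetric matrices. Define

$$\gamma_0(u)=\|\Im(uu^{\mathsf H})\|^2+\sum_{i\ne j}\big(\Re(u_i'^*u_j')\big)^2+\big(\|u'\|^2-\|u''\|^2\big)^2,$$

$$\gamma_1(u)=2\sum_i|u_i'|^2\,u''^{\mathsf H}B_iu''+2\sum_j\big(u''^{\mathsf H}Q_ju''\big)^2.$$

Both are real quadratic forms in $uu^{\mathsf H}$. Let $E_0(U)=\sum_p\gamma_0(u_p)$ and $E_1(U)=\sum_p\gamma_1(u_p)$.

For a skew-Hermitian $\Omega$ with zero diagonal, write

$$H(\Re\Omega)H=\begin{bmatrix}K_1&K_2\\-K_2^{\mathsf T}&K_3\end{bmatrix}.$$

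Let $\mathcal N$ be the space of those $\Omega$ for which $K_3=0$. Its orthogonal complement among such matrices is $\mathcal T=\{H\operatorname{Diag}(0,K)H:\ K\text{ real skew-symmetric}\}$.

**Lemma 4.3.** *The following hold for every $Y\in\mathscr O_m$.*

*(i) The value $E_0(V(Y)e^\Omega)$ does not depend on $Y$, and equals $\mathfrak q(\Omega)+o(\|\Omega\|^2)$ for a quadratic form $\mathfrak q$. We have $\mathfrak q(\Omega)\ge\frac12\|\Omega\|^2$ on $\mathcal N$, and $\mathfrak q(\Omega)\ge\frac38\|\Omega\|^2$ if $\Omega$ is supported on a single pair of indices.*

*(ii) We have $E_1(V(Y))=F(Y)-c_1$, and the derivative of $E_1(V(Y)e^N)$ with respect to $N\in\mathcal N$ vanishes at $N=0$.*

*Proof.* (i) The function $\gamma_0$ is invariant under $u''\mapsto Yu''$, so we may take $Y=I$. All the terms squared in $\gamma_0$ vanish at the columns $(e_i,\pm e_i)/\sqrt2$ of $H$. We linearize them along $He^\Omega$.

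- For the column $He_p$, the linearization of $\Im(uu^{\mathsf H})$ has squared norm $2\|(\Im\Omega)e_p\|^2$, because $\Omega_{pp}=0$.
- For the column $(e_i,\pm e_i)/\sqrt2$, the real part of $u'$ varies by $(K_1\pm K_2)e_i/\sqrt2$. So $\Re(u_i'^*u_j')$ varies by $(K_1\pm K_2)_{ji}/2$ for $j\ne i$, and products not involving $u_i'$ are of second order.
- For the same column, $\|u'\|^2-\|u''\|^2=2\|u'\|^2-1$ varies by $\pm2(K_2)_{ii}$.

Summing the squares gives

$$\mathfrak q(\Omega)=2\|\Im\Omega\|^2+\|K_1\|^2+\|K_2\|^2+7\|\operatorname{diag}\{K_2\}\|^2\ge\tfrac12\big(\|\Omega\|^2-\|K_3\|^2\big).$$

The lower half of each column of $H$ has the form $\pm e_i/\sqrt2$. Hence $\|K_3\|\le\|\Omega\|/2$ when $\Omega$ is supported on one pair. Both bounds follow.

(ii) Each of the two columns $(e_i,\pm y_i)/\sqrt2$ contributes $\frac12\big(B_i(y_i)+\|Q(y_i)\|^2\big)$, which gives the first claim.

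At these columns the Euclidean gradient of $\gamma_1$ is real. Its upper half is a multiple of $e_i$ that does not depend on the sign, and its lower half changes with the sign. So the Euclidean gradient of $E_1$ at $V(Y)$ is $\operatorname{Diag}(\Delta,G)H$, with $\Delta$ real diagonal and $G$ real. Multiplying on the left by $V(Y)^{\mathsf T}$ gives $H\operatorname{Diag}(\Delta,Y^{\mathsf T}G)H$. The skew part of this matrix lies in $\mathcal T$, and is therefore orthogonal to $\mathcal N$. ∎

### 4.4. The realization theorem

**Theorem 4.4.** *Let $\Phi$ be admissible. There are a normalized cost $f$ with $n=82k+10$ and $L=n^2$, a smooth chart $(X,v)$ on an open set $\mathcal O\subset\widetilde{\mathscr U}_n$, and constants $f_0$ and $1\le\alpha\lesssim1$ such that $e=\alpha(f_0-f)$ has the following properties.*

*(i) The image of the chart is a product of two open balls centered at the origin, each of radius at least $25k$. The chart and its inverse have polynomially bounded Lipschitz constants, and $\|\nabla^2e\|\lesssim1$.*

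*(ii) We have $e(X,0)=\Phi(X)$, $\nabla_ve(X,0)=0$, and $\nabla^2_{vv}e\succeq I$.*

*(iii) All $\mu_{ij}$ are positive on $\mathcal O$.*

*(iv) If $U\in\mathcal O$, $e(U)\le\frac14$, and $U_+$ is obtained from $U$ by any Jacobi rotation, then $U_+\in\mathcal O$ and $\|U_+-U\|^2\le32\,(e(U)-e(U_+))$.*

*Proof.* Let $E=E_0+\lambda E_1$. We will choose $\lambda$, a radius $r$, and $\rho$, in this order, each of the form $k^{-C}$. All bounds obtained before the choice of $\rho$ are uniform in $\rho\in(0,1]$.

**The chart.** For real skew-symmetric $K$ we have $V(Ye^K)=V(Y)\exp(H\operatorname{Diag}(0,K)H)$. Hence the map $(Y,N)\mapsto V(Y)e^N$, from $\mathscr O_m\times\mathcal N$ to $\widetilde{\mathscr U}_n$, has an isometric differential at $(Y_0,0)$.

Combining this with Lemma 4.2, we get a tame chart $(\tilde X,\tilde v)$ centered at $V(Y_0)$. Here $\tilde X$ is the coordinate called $X$ in that lemma, and $\tilde v=(\Sigma,W,N)$. The chart does not depend on $\lambda$ or $\rho$. In it, the derivatives of $E_0$ and $E_1$ of orders one to three are polynomially bounded. By Lemmas 4.2 and 4.3,

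$$E(\tilde X,0)=\lambda\big(\Phi_\rho(\tilde X)-c_1\big),\qquad\nabla_{\tilde v}E(\tilde X,0)=0.\tag{4.4}$$

In particular, the origin is a stationary point of $E$.

**Choice of $\lambda$ and $r$.** Since $\nabla_NE$ vanishes identically on $\{N=0\}$, the Hessian of $E$ in $\tilde v$ at the origin is block diagonal. Its $(\Sigma,W)$ block is $2\lambda I$, and its $N$ block is at least $(1-k^C\lambda)I$.

Moreover, the generator of a rotation $G^{(i,j,\Psi)}$ has squared norm $2$. By Lemma 4.3(i), the second derivative of $E_0$ with respect to $\theta$ along any such rotation is at least $3/2$ at $V(Y_0)$.

We can therefore choose $\lambda$, and then $r$, so that on $\mathcal O=\{\|\tilde X\|<r,\ \|\tilde v\|<r\}$

$$\nabla^2_{\tilde v\tilde v}E\succeq\lambda I,\qquad\mu_{ij}\ge\tfrac18\ \text{ for the function }-E.\tag{4.5}$$

The second inequality uses (2.3).

**The cost.** Lemma 3.3, with a polynomially bounded $\beta$, turns $-E$ into a normalized cost $f$ with the same Jacobi rotations. Put

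$$X=\tilde X/\rho,\qquad v=\tilde v/\rho^2,\qquad e=\frac{E+\lambda c_1}{\lambda\rho^4}.$$

For any $\rho=k^{-C}\le r/(25k)$, properties (i)–(iii) follow from (4.4) and (4.5).

**Choice of $\rho$.** Property (ii) implies

$$e(X,v)\ge\Phi(X)+\tfrac12\|v\|^2.\tag{4.6}$$

If $e(U)\le\frac14$, then Definition 4.1(b) gives $\|X\|\le23k$ and $\|v\|\le2$, so $\|(\tilde X,\tilde v)\|\le25k\rho$. The origin is stationary, so $\|\operatorname{grad}E(U)\|\lesssim\rho$. By Lemma 3.2 and (4.5),

$$\|U_+-U\|\le8\|\operatorname{grad}E(U)\|,\qquad\|U_+-U\|^2\le32\big(E(U)-E(U_+)\big).\tag{4.7}$$

Thus $U_+$ lies within distance $k^C\rho$ of $V(Y_0)$, with $C$ independent of $\rho$. The set $\mathcal O$ contains a ball about $V(Y_0)$ whose radius is an inverse power of $k$ and does not depend on $\rho$. A final choice of $\rho$ ensures $U_+\in\mathcal O$, and (iv) follows from (4.7) because $\lambda\rho^4\le1$. ∎

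**Corollary 4.5.** *Let $U_0$ have coordinates $(X_0,0)$ with $\Phi(X_0)\le\frac14$. Every Jacobi sequence starting at $U_0$ stays in $\mathcal O$, and its coordinates $X_t$ satisfy*

$$\Phi(X_t)\le\Phi(X_0),\qquad\sum_t\|X_{t+1}-X_t\|^2\lesssim\Phi(X_0)-\min\Phi,\qquad\|\nabla\Phi(X_t)\|\lesssim\|\operatorname{grad}f(U_t)\|.$$

*Proof.* The invariance of $\mathcal O$ and the first two inequalities follow from (i), (iv) and (4.6). By (ii), $\|v\|\le\|\nabla_ve(X,v)\|$. Therefore

$$\|\nabla\Phi(X)\|\le\|\nabla_Xe(X,v)\|+k^C\|v\|\lesssim\|\nabla e(X,v)\|\lesssim\|\operatorname{grad}f(U)\|.\qquad∎$$

## 5. Global rates of convergence

### 5.1. An upper bound

We use two facts about the zero set of a real polynomial of degree $d\ge2$ in $N\ge2$ variables, assumed to lie in a ball of radius $r$.

- It has at most $d(2d-1)^{N-1}$ connected components [16].
- Each component has geodesic diameter at most $2r\nu_Nd(4d-5)^{N-2}$, where $\nu_N=2\sqrt\pi\,\Gamma(\frac{N+1}2)/\Gamma(\frac N2)$ [6].

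The following argument is that of Yomdin's quantitative Sard theorem [18].

**Lemma 5.1.** *Let $f$ be normalized and $0<\tau\le8$. The values of $f$ on $\{\|\operatorname{grad}f\|\le\tau\}$ are covered by at most $B$ intervals of length $B\tau$, where $B=2^{Cn^2}$.*

*Proof.* The entries of $\Lambda(U)$ are quartic polynomials in the real and imaginary parts of $U$. The set in question is thus the projection of the zero set of

$$\|U^{\mathsf H}U-I\|^2+\big(\|\Lambda(U)\|^2+s^2-\tau^2\big)^2.$$

This polynomial has degree at most $16$ in $2n^2+1$ real variables, and its zeros lie in a ball of radius $\sqrt{n+64}$. Along a path in the zero set, $f$ changes by at most $\tau$ times the length of the path. The two facts above complete the proof. ∎

**Theorem 5.2.** *For every normalized cost and every starting point, the number of iterates of Jacobi-G with $\|\operatorname{grad}f(U_t)\|>\varepsilon$ is at most*

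$$\delta^{-2}\min\{16\,\varepsilon^{-2},\ 2^{Cn^2}\varepsilon^{-1}\}.$$

*Proof.* The first bound, which is that of [17], follows from Lemma 3.1 and $0\le f\le1$.

For the second, let $\tau\le8$, and consider the iterates with $\tau/2<\|\operatorname{grad}f(U_t)\|\le\tau$. By Lemma 3.1, their cost values differ pairwise by at least $\delta^2\tau^2/64$. By Lemma 5.1, their number is at most

$$B\Big(1+\frac{64B}{\delta^2\tau}\Big)\le\frac{72B^2}{\delta^2\tau}.$$

Since $\|\operatorname{grad}f\|\le4$, it suffices to sum over the values $\tau=2\varepsilon,4\varepsilon,\dots$ that do not exceed $8$. ∎

### 5.2. A matching lower bound

We construct a valley along which an angle is doubled $k^2$ times, and give it a small slope.

**Proposition 5.3.** *There is $A=k^C\geq 2$ with the following property. For every integer $0\le N\le k^2$ and every $0<\eta\le1/A$, there are a normalized cost with $n=82k+10$, $L=n^2$, and a starting point, such that every Jacobi sequence satisfies*

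$$\|\operatorname{grad}f(U_t)\|\ge\frac{\eta}{2^NA}\qquad\text{for all }t<\frac{4^N}{A\eta}.$$

*Proof.* **The polynomial.** Label the $5k$ real entries of a column as $z_0,\dots,z_k\in\mathbb C$, $w_1,\dots,w_k\in\mathbb R$ and $a_1,\dots,a_{k-1}\in\mathbb C$. We write $z_j(p)$ for the entry in column $p$, and similarly for the others. Put

$$\Pi=\sum_{j=0}^k[\![\,|z_j|^2-1]\!]+\sum_{j=1}^k[\![z_{j-1}^*z_j-w_jz_{j-1}]\!]+\sum_{s=1}^{k-1}\Big(\mathcal L_s+|a_s(s)-z_k(s)|^2+|a_s(s+1)-\mathrm iz_0(s+1)|^2\Big).$$

This uses $5k-1$ components of $q$. Choose $z_\star=z_j(p)$ with $(k-j)+k(k-p)=N$, and let

$$\Phi=\Pi-\eta\,\Im(z_\star^2).$$

Suppose that $\eta\le\frac1{10}$ and $\Phi\le\frac14$. Then $(|z_\star|^2-1)^2\le\Pi\le\frac14+\eta|z_\star|^2$, so $|z_\star|^2\le2$ and $\Pi\le\frac12$. It follows that $\frac14\le|z_j|^2\le2$, $|a_s|^2\le2$ and $|w_j|\le3$ in every column. It also follows that $\Phi\ge-2\eta$ everywhere. Hence $\Phi$ is admissible.

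Define $X_0$ by $z_j=w_j=1$, $a_s(s)=1$, $a_s(s+1)=\mathrm i$, with all other entries zero. Then $\Phi(X_0)=0$. By Corollary 4.5, every Jacobi sequence starting from the point with coordinates $(X_0,0)$ satisfies

$$\Phi(X_t)\le0,\qquad\sum_t\|X_{t+1}-X_t\|^2\lesssim\eta.\tag{5.1}$$

Put $\tau=\sqrt{2M\eta}$. We take $A$ so large that $k^2\tau$ and all the steps $\|X_{t+1}-X_t\|$ are below a small absolute constant.

**The valley.** On $\{\Phi\le0\}$ we have $\Pi\le2\eta$. Thus $|z_j|=1+O(\tau)$, and in each column

$$\beta_j:=z_{j-1}^*z_j/z_{j-1}=w_j+O(\tau),\qquad|w_j|=1+O(\tau).$$

The link terms give $z_0(s+1)^2=z_k(s)^2+O(\tau)$. Let $\varphi_j(p)=\arg\big(z_j(p)^2\big)$, and let $\varphi_\star$ be the angle corresponding to $z_\star$. Since $\arg(\beta_j^2)=\varphi_j-2\varphi_{j-1}$, we have modulo $2\pi$

$$\varphi_j(p)=2\varphi_{j-1}(p)+O(\tau),\qquad\varphi_0(s+1)=\varphi_k(s)+O(\tau).\tag{5.2}$$

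**The gradient is not small while $|\varphi_\star|\le1$.** At a point of $\{\Phi\le0\}$, define speeds $\nu_j(p)>0$ by

$$\nu_j=\nu_{j-1}\Big(1+\frac{w_j}{\Re\beta_j}\Big)\ \text{ in each column},\qquad\nu_0(s+1)=\nu_k(s).$$

Scale them so that the speed of $z_\star$ is $1$. Each factor in parentheses is $2+O(\tau)$, so all the speeds are at most $2^{N+1}$. Consider the direction $\dot X$ given by

$$\dot z_j=\mathrm i\nu_jz_j,\qquad\dot w_j=-(\nu_j-\nu_{j-1})\Im\beta_j,\qquad\dot a_s(p)=\mathrm i\nu_k(s)\,a_s(p)\ \text{ for all }p.$$

Its norm is $O(k2^N)$.

Along $\dot X$, each $|z_j|^2$ has zero derivative. The derivative of $z_{j-1}^*z_j-w_jz_{j-1}$ is

$$z_{j-1}\big(\mathrm i(\nu_j-\nu_{j-1})\beta_j-\mathrm i\nu_{j-1}w_j-\dot w_j\big)=0.$$

The terms of $\Pi$ with index $s$ also have zero derivative, since the row $a_s$ and the entries $z_k(s)$, $z_0(s+1)$ all rotate at the same speed. Therefore $\langle\nabla\Pi,\dot X\rangle=0$ and

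$$\langle\nabla\Phi,\dot X\rangle=-2\eta\,\Re(z_\star^2).$$

If $|\varphi_\star|\le1$, then $\Re(z_\star^2)\ge\frac12$. At such iterates, Corollary 4.5 gives $\|\operatorname{grad}f(U_t)\|\gtrsim\eta2^{-N}$.

**Leaving $\{|\varphi_\star|\le1\}$ takes long.** Lift the angles to real numbers along the sequence, starting from $0$ and using increments of size $O(\|X_{t+1}-X_t\|)$. The increments are small, so no multiple of $2\pi$ can appear in (5.2). Thus (5.2) holds for the lifted angles, and summing a geometric series gives

$$\varphi_k(k)=2^N\big(\varphi_\star+O(\tau)\big).$$

If $|\varphi_\star|>1$ at time $T$, then $|\varphi_k(k)|\ge2^{N-1}$ at that time. By the Cauchy–Schwarz inequality and (5.1),

$$2^{N-1}\le C\sum_{t<T}\|X_{t+1}-X_t\|\lesssim\sqrt{T\eta}.$$

Hence $T\gtrsim4^N/\eta$. Enlarging $A$ completes the proof. ∎

**Theorem 5.4.** *For every $k\ge2$ and $\varepsilon>0$, there are a normalized cost with $n=82k+10$, $L=n^2$, and a starting point, such that every Jacobi sequence satisfies*

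$$T_\varepsilon\ge\big\lfloor k^{-C}\min\{\varepsilon^{-2},\ 2^{k^2}\varepsilon^{-1}\}\big\rfloor.$$

*Proof.* We prove the bound with $1/(8A^4)$ in place of $k^{-C}$. If $\varepsilon>1/(2A^2)$, its right-hand side is zero.

Otherwise, take the largest $N\in\{0,\dots,k^2\}$ for which $\eta:=2^{N+1}A\varepsilon\le1/A$. By Proposition 5.3, $\|\operatorname{grad}f(U_t)\|\ge2\varepsilon$ for all $t<2^N/(2A^2\varepsilon)$. By maximality, either $N=k^2$ or $2^N>1/(4A^2\varepsilon)$. The bound follows in both cases. ∎

**Corollary 5.5.** *Let $K(n,\varepsilon)$ be the largest value of $T_\varepsilon$ over all normalized costs of size $n'\le n$, all starting points, and all runs of Jacobi-G with $\delta=\sqrt2/n'$. For $n\ge174$,*

$$\big\lfloor n^{-C}\min\{\varepsilon^{-2},2^{cn^2}\varepsilon^{-1}\}\big\rfloor\le K(n,\varepsilon)\le8n^2\min\{\varepsilon^{-2},2^{Cn^2}\varepsilon^{-1}\}.$$

*Proof.* Apply Theorem 5.2, and Theorem 5.4 with $k=\lfloor(n-10)/82\rfloor$. ∎

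So the $\varepsilon^{-2}$ bound of [17] is sharp up to logarithmic factors already for matrices of size $O(\sqrt{\log(1/\varepsilon)})$. For sizes $o(\sqrt{\log(1/\varepsilon)})$ it improves to $\varepsilon^{-1-o(1)}$.

**Remark 5.6.** Theorem 5.4 also holds for real symmetric matrices and real Jacobi rotations. Indeed, our costs satisfy $f(U^*)=f(U)$, and the starting point can be taken to be a real matrix $V(Y)$. The gradients along the sequence are then real, and so are the rotations, by the uniqueness in Lemma 3.2. On $\mathscr O_n$, the function $f$ is the cost of the matrices $\Re A^{(\ell)}$.

## 6. Łojasiewicz exponent and speed of convergence

In this section, constants may depend on the cost, on $\delta$ and on the starting point, but not on $t$. We write $a\asymp b$ if $ca\le b\le Ca$.

### 6.1. A general bound on the exponent

D'Acunto and Kurdyka [5] proved that a real polynomial of degree $d\ge2$ in $N$ variables satisfies the Łojasiewicz inequality at each critical point with $\zeta=1/(d(3d-3)^{N-1})$. We transfer this to $\mathscr U_n$ by Lagrange multipliers, as is done for spheres in [9].

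**Proposition 6.1.** *Every cost (1.1) satisfies the Łojasiewicz inequality at every stationary point with $\zeta=\frac14\,9^{1-3n^2}$.*

*Proof.* We may assume $f\ne0$. For Hermitian $P$, let

$$\mathcal G(U,P)=f(U)-\operatorname{tr}\big(P(U^{\mathsf H}U-I)\big).$$

This is a quartic polynomial in $3n^2$ real variables. For unitary $U$, let $P(U)$ be half of the Hermitian part of $U^{\mathsf H}\nabla f(U)$. At $(U,P(U))$ we have $\mathcal G=f$ and $\nabla\mathcal G=(\operatorname{grad}f(U),0)$. Since $P(U)$ is continuous, the claim follows from [5]. ∎

### 6.2. Exact rate at a degenerate maximizer

**Lemma 6.2.** *Let $f$ be normalized, with all $\mu_{ij}(U_*)>0$. Suppose that, in smooth local coordinates $(\chi,\xi)$ on $\widetilde{\mathscr U}_n$ centered at $U_*$,*

$$e:=f(U_*)-f=\|\chi\|^2+\xi^D,$$

*where $\xi$ is scalar and $D\ge4$ is even. Then, for each $\delta$, there is a nonempty open set of starting points from which every run of Jacobi-G converges to a point $\overline U=U_*S$, with $S$ diagonal, and*

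$$\|U_t-\overline U\|\asymp t^{-1/(D-2)},\qquad f(\overline U)-f(U_t)\asymp t^{-D/(D-2)}.$$

*Proof.* Let $e_t=e(U_t)$, $g_t=\|\operatorname{grad}f(U_t)\|$ and $d_t=\|U_{t+1}-U_t\|$. Near $U_*$, Lemmas 3.1 and 3.2 give

$$d_t\le Cg_t,\qquad e_t-e_{t+1}\ge cg_t^2,\qquad g_t\asymp\|\chi_t\|+|\xi_t|^{D-1}.\tag{6.1}$$

Near the strict local minimum of $e$ the steps are short and $e_t$ is nonincreasing. So the iterates stay in any prescribed neighborhood of $U_*$ in $\widetilde{\mathscr U}_n$, provided they start close enough to it. We take such a starting point with $e_0<2\xi_0^D$. These points form a nonempty open set.

**Upper bounds.** These follow by the usual Łojasiewicz argument. Since $g_t\ge ce_t^{1-1/D}$, we have $e_t-e_{t+1}\ge ce_t^{2-2/D}$, whence $e_t\le Ct^{-D/(D-2)}$. Also $d_t\le C(e_t^{1/D}-e_{t+1}^{1/D})$. So $U_t$ converges to a point $\overline U$ with $e(\overline U)=0$, and $\|U_t-\overline U\|\le Ce_t^{1/D}$.

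**Lower bounds.** We first show that

$$e_t\le2^{D+1}\xi_t^D\quad\text{for all }t.\tag{6.2}$$

Let $t'\le t$ be the last index with $e_{t'}\le2\xi_{t'}^D$. For $t'<i\le t$ we have $\|\chi_i\|^2>e_i/2$. Thus $g_i\ge c\sqrt{e_i}$, and (6.1) gives $d_i\le C(\sqrt{e_i}-\sqrt{e_{i+1}})$. In addition, $d_{t'}\le C\sqrt{e_{t'}}$. Hence

$$|\xi_t-\xi_{t'}|\le C\sqrt{e_{t'}}\le C|\xi_{t'}|^{D/2}\le\tfrac12|\xi_{t'}|$$

if the neighborhood is small. Now (6.2) follows from $e_t\le e_{t'}$.

By (6.1), (6.2) and the Cauchy–Schwarz inequality, for $t<T$,

$$|\xi_T-\xi_t|\le C\sqrt{(T-t)e_t}\le C\sqrt{T-t}\;|\xi_t|^{D/2}.\tag{6.3}$$

In particular, $|\xi_{t+1}|\ge|\xi_t|/2$ in a small neighborhood, so $\xi_t$ never vanishes.

For large $T$, let $t<T$ be the last index with $|\xi_t|>2|\xi_T|$. Then $|\xi_t|\le2|\xi_{t+1}|\le4|\xi_T|$, and (6.3) gives $|\xi_T|\le C\sqrt T\,|\xi_T|^{D/2}$. That is, $|\xi_T|\ge cT^{-1/(D-2)}$. Both lower bounds follow, since $\|U_T-\overline U\|\ge c|\xi_T|$ and $e_T\ge\xi_T^D$. ∎

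**Theorem 6.3.** *Let $k\ge2$, $n=82k+10$ and $D=2^{k^2+1}$. There are a normalized cost with $L=n^2$ and a local maximizer $U_*$, strict up to column phases, with the following properties.*

*(i) All $\mu_{ij}(U_*)$ are positive, and the Hessian of $f$ at $U_*$ has rank $n(n-1)-1$.*

*(ii) The Łojasiewicz inequality holds at $U_*$ if and only if $\zeta\le1/D$.*

*(iii) For each $0<\delta\le\sqrt2/n$, there is a nonempty open set of starting points from which every run of Jacobi-G converges to a point $\overline U=U_*S$, with $S$ diagonal, and*

$$\|U_t-\overline U\|\asymp t^{-1/(D-2)},\qquad f(\overline U)-f(U_t)\asymp t^{-D/(D-2)}.$$

*Proof.* Label the entries of a column as $w,\xi_0,\dots,\xi_k\in\mathbb R$, $a_1,\dots,a_{k-1}\in\mathbb C$ and $o\in\mathbb R^{2k}$. Put

$$\Phi'=[\![w^2-1]\!]+\sum_{j=1}^k[\![w\xi_j-\xi_{j-1}^2]\!]+\sum_p\|o(p)\|^2+\sum_{s=1}^{k-1}\Big(\mathcal L_s+\big(\Im a_s(s)-\xi_k(s)\big)^2+\big(\Re a_s(s+1)+\xi_0(s+1)\big)^2\Big),$$

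and let $\Phi=\Phi'+\xi_k(k)^2$.

If $\Phi\le\frac14$, then $w^2\le\frac32$, $|a_s|^2\le\frac32$, $\|o\|\le\frac12$ and $|\xi_k|\le2$ in every column. Downward induction on $j$, using $\xi_{j-1}^2\le|w\xi_j|+\frac12$, gives $|\xi_j|\le2$. So $\Phi$ is admissible. It vanishes at the point $X_*$ with $w=1$, $a_s(s)=1$, $a_s(s+1)=\mathrm i$, and all other entries zero.

Let $\chi$ be the vector of the following functions:

- $w^2-1$, $\ w\xi_j-\xi_{j-1}^2$ and $o$, in every column;
- $a_s(p)$ for $p\notin\{s,s+1\}$;
- $|a_s(s)|^2-1$, $\ \Im a_s(s)-\xi_k(s)$, $\ \sum_pa_s(p)^2$ and $\Re a_s(s+1)+\xi_0(s+1)$, for every $s$.

Together with $\xi=\xi_0(1)$, these are local coordinates at $X_*$. Indeed, their differentials determine those of $w$, $o$ and the $a_s(p)$ with $p\notin\{s,s+1\}$. They then determine, successively, those of $\xi_1(1),\dots,\xi_k(1)$, $a_1(1)$, $a_1(2)$, $\xi_0(2)$, and so on, and the number of functions equals the number of variables.

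On $\{\chi=0\}$ near $X_*$ we have $a_s(s+1)=\mathrm i\,a_s(s)$. Hence $\xi_0(s+1)=\xi_k(s)=\xi_0(s)^{2^k}$, so $\xi_k(k)=\xi^{D/2}$ and $\Phi'=0$ there. Consequently, near $X_*$,

$$\Phi'\asymp\|\chi\|^2,\qquad|\xi_k(k)-\xi^{D/2}|\le C\|\chi\|,\qquad\Phi\asymp\|\chi\|^2+\xi^D.$$

Apply Theorem 4.4, and let $U_*$ have coordinates $(X_*,0)$. All $\mu_{ij}(U_*)$ are positive, and

$$f(U_*)-f\asymp\|v\|^2+\|\chi\|^2+\xi^D.$$

So $U_*$ is a strict local maximizer on $\widetilde{\mathscr U}_n$, and its Hessian there has corank one. This proves (i).

By the splitting lemma [8], there are new coordinates in which $f(U_*)-f$ is a sum of squares of all the variables but one, plus a function $\psi$ of the last variable. The difference $f(U_*)-f$ is bounded below by a multiple of the $D$th power of the distance to $U_*$, and it has this order along a curve. Hence $\psi$ vanishes to order exactly $D$.

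After a change of the last variable, we obtain the normal form of Lemma 6.2. Statement (ii) is immediate from this form, and (iii) is the conclusion of the lemma. ∎

**Remark 6.4.** With $\zeta=1/D$, the exponent $1/(D-2)$ equals $\zeta/(1-2\zeta)$, so the sublinear rate of [17, Theorem 7.4] is attained. Its rank condition for linear convergence cannot be relaxed even by one.

## 7. Discussion

We have shown that both worst-case rates of Jacobi-G for joint diagonalization are governed by a quantity of size $2^{\Theta(n^2)}$. It is the reciprocal of the worst Łojasiewicz exponent. It is also the value of $1/\varepsilon$ at which the worst-case number of rotations changes from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ growth. No rule for choosing the pairs avoids the lower bound of Theorem 5.4. Since (1.1) belongs to the class of tensor costs considered in [17], the lower bounds apply to that class as well.

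We have not tried to match the constants in the exponents or the polynomial factors. The example in Theorem 5.4 depends on $\varepsilon$, and in both examples the starting points are chosen by us. The results therefore say nothing about random data or random initialization.

Our construction also uses $n^2$ matrices and makes no attempt to keep them nearly diagonalizable. It would be interesting to know whether exponential lower bounds persist for a fixed number of matrices. The first case is that of two Hermitian matrices, which is the nearest normal matrix problem.

## References

[1] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019), pp. 1–33.

[2] J.-F. Cardoso and A. Souloumiac, *Jacobi angles for simultaneous diagonalization*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 161–164.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

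[4] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[5] D. D'Acunto and K. Kurdyka, *Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials*, Ann. Polon. Math., 87 (2005), pp. 51–61.

[6] D. D'Acunto and K. Kurdyka, *Bounds for gradient trajectories and geodesic diameter of real algebraic sets*, Bull. London Math. Soc., 38 (2006), pp. 951–965.

[7] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., Johns Hopkins University Press, 1996.

[8] D. Gromoll and W. Meyer, *On differentiable functions with isolated critical points*, Topology, 8 (1969), pp. 361–369.

[9] S. Hu and G. Li, *Convergence rate analysis for the higher order power method in best rank one approximations of tensors*, Numer. Math., 140 (2018), pp. 993–1031.

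[10] M. Ishteva, P.-A. Absil, and P. Van Dooren, *Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 651–672.

[11] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013), pp. 478–484.

[12] C. Josz, *Global convergence of the gradient method for functions definable in o-minimal structures*, Math. Program., 202 (2023), pp. 355–383.

[13] J. Kollár, *An effective Łojasiewicz inequality for real polynomials*, Period. Math. Hungar., 38 (1999), pp. 213–221.

[14] J. Li, Z. Cai, W. Ding, and K. Usevich, *Globally convergent Jacobi-type algorithms for robust approximate diagonalization of higher-order cumulant tensors*, arXiv:2610.16649, 2026.

[15] J. Li, K. Usevich, and P. Comon, *Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1–22.

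[16] J. Milnor, *On the Betti numbers of real varieties*, Proc. Amer. Math. Soc., 15 (1964), pp. 275–280.

[17] K. Usevich, J. Li, and P. Comon, *Approximate matrix and tensor diagonalization by unitary transformations: convergence of Jacobi-type algorithms*, SIAM J. Optim., 30 (2020), pp. 2998–3028; arXiv:1905.12295.

[18] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.
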